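\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Thresholds for Side Information Acquired\\ through a Reused Measurement Matrix}
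\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Side information (SI) for a linear inverse problem often comes from earlier measurements of related signals. The analysis of approximate message passing with side information (AMP-SI) takes the SI to be independent of the measurement matrix, which is false when a device uses the same matrix every time. In this work, we determine what SI is worth in that case. For $L$ dependent signals measured by Gaussian matrices with any mutual correlation, we find the exact asymptotic error. For discrete-continuous priors at low noise, the linear combinations of signals that can be recovered through a reused matrix form the subspace that minimizes information dimension minus measurement rate times dimension. A modified AMP-SI recovers this subspace with a spatially coupled matrix. Compared with redrawing the matrix, reusing it multiplies the rate needed for the current signal by a factor between $1/(L-1)$ and $L$, and both ends are attained. Thus reuse never lowers the rate when there is one earlier signal, but it can when there are two.
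\end{abstract}

\section{Introduction}
Many sensing systems observe related signals $\x^1,\dots,\x^L\in\R^n$, called frames, through the linear model
\begin{equation}\label{eq:model}
\mathbf y^l=\A^l\x^l+\sigma\mathbf w^l,\qquad l=1,\dots,L,
\end{equation}
where the matrices $\A^l\in\R^{m\times n}$ are known and $\mathbf w^l$ is noise. We regard $\x^1$ as the current frame. The others were measured earlier and supply side information (SI). Throughout, $L$ is fixed and $m/n\to\delta\in(0,\infty)$.

\textbf{AMP with Side Information (AMP-SI):} Approximate message passing (AMP) \cite{DMM} reduces a linear inverse problem to a sequence of denoising problems. In AMP-SI \cite{Ma}, the denoiser also conditions on SI, such as the reconstruction of the previous frame. Liu, Rush and Baron \cite{LRB} proved that its error follows a scalar state evolution (SE). Their proof uses the independence of the SI from the current matrix. For SI computed from earlier frames, this amounts to drawing a new matrix for each frame, which a device with a fixed mask or fixed pilot sequences does not do.

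\textbf{Reusing the Matrix:} We ask how many measurements are needed for $\x^1$ when $\A^1=\dots=\A^L$, and whether it is better to reuse the matrix or to redraw it. Two effects compete. A reused matrix measures the same directions again, which is wasteful when the frames are similar. On the other hand, it measures every linear combination of the frames, and some combinations may be much sparser than any single frame. We give the decoder all the earlier measurements, so our lower bounds cover every way of turning them into SI.

\textbf{Related Work:} For one frame, the threshold for stable recovery is the R\'enyi information dimension \cite{WV}. It is reached by AMP with spatial coupling \cite{KMSSZ,DJM}, and the exact error is known \cite{RP,BMDK}. For independent matrices, rate regions of Slepian--Wolf type appear in \cite{DCS,Hag}. Zhu, Baron and Krzakala \cite{ZBK} predicted by the replica method that reuse and redrawing give the same error for jointly sparse frames with independent amplitudes, and Hannak \emph{et al}.\ \cite{Hannak} studied correlated amplitudes. Aubin \emph{et al}.\ \cite{Aubin} proved a matrix-valued replica formula for multi-index models with bounded priors, under a technical assumption on their interpolation.

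Decoding a combination of sources from a common linear encoder is the idea of K\"orner and Marton \cite{KM}, and it underlies compressive background subtraction \cite{Cevher}. The closest antecedent of our low-noise result is the work of Lalitha \emph{et al}.\ \cite{Lalitha}. For sources over a finite field, they found a chain of subspaces defined by normalized entropies and used it to design noiseless codes. Our chain is the same construction with information dimension in place of entropy. What we add is a proof that it describes the optimal estimator in the real, noisy model, including what cannot be recovered, together with an efficient decoder and a sharp comparison with redrawing.

\textbf{Contribution and Outline:} Section~\ref{sec:main} states the results. Theorem~\ref{thm:exact} gives the exact error for any correlation between the matrices and any prior with a finite second moment. Theorem~\ref{thm:low}, the main result, identifies what is recovered at low noise, and Corollary~\ref{cor:compare} compares reuse with redrawing. Theorem~\ref{thm:amp} gives the algorithm. Section~\ref{sec:ex} contains examples, and Sections~\ref{sec:p1}--\ref{sec:p3} contain the proofs.

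\textbf{Notation:} We write $\Id$ for an identity matrix, $\one$ for the all-ones vector, $e_l$ for a standard basis vector, and $P_V$ for the orthogonal projection onto $V$. The entrywise product of matrices is $\circ$, the positive semidefinite order is $\preceq$, and $\langle S,T\rangle=\tr(S^TT)$. The norm $\|\cdot\|$ is Euclidean or Frobenius. Logarithms are natural, and constants $c,C>0$ may change from line to line.

\section{Main Results}\label{sec:main}
Let $\X\in\R^{n\times L}$ have columns $\x^l$ and rows $X_1,\dots,X_n$, the latter written as column vectors. The matrices, noise and signal are independent and satisfy the following.
\begin{itemize}
\item[\textbf{(A1)}] The vectors $(A^1_{ji},\dots,A^L_{ji})$ are i.i.d.\ $\mathcal N(0,K/n)$, where $K\succeq0$ has unit diagonal.
\item[\textbf{(A2)}] The noise entries are i.i.d.\ $\mathcal N(0,1)$, and $\sigma>0$.
\item[\textbf{(A3)}] The rows $X_i$ are i.i.d.\ copies of $X\in\R^L$, and $\rho=\E\|X\|^2<\infty$.
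\end{itemize}
\emph{Reuse} is the case $K=\one\one^T$ and \emph{redrawing} is the case $K=\Id$. Write $K=\sum_a\kappa_a\kappa_a^T$ and $D_a=\mathrm{diag}(\kappa_a)$. Then $K\circ S=\sum_aD_aSD_a$, so the map $S\mapsto K\circ S$ preserves $\preceq$. It also preserves the trace and fixes diagonal matrices.

Let $\cD$ denote all the matrices and measurements. For a unit vector $u\in\R^L$, define
\[
\mmse_n(u)=u^T\Big(K\circ\frac1n\sum_{i=1}^n\E\Cov(X_i\mid\cD)\Big)u .
\]
For every $K$, $\mmse_n(e_l)$ is the minimum mean square error per entry of frame $l$. Under reuse, $\mmse_n(u)$ is that of the combination $\X u$.

\subsection{Fixed noise level}
For $S\succeq0$, let $Y_S=(K\circ S)^{1/2}X+Z$ with $Z\sim\mathcal N(0,\Id)$, and put
\[
\cI(S)=I(X;Y_S),\qquad M(S)=K\circ\E\Cov(X\mid Y_S).
\]
We use the matrix I-MMSE relation \cite{RPD}: $M$ is nonincreasing, $\cI$ is continuously differentiable on $S\succ0$ with gradient $M/2$, and for $S,S'\succeq0$,
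\begin{equation}\label{eq:immse}
\tfrac12\langle S',M(S+S')\rangle\le \cI(S+S')-\cI(S)\le\tfrac12\langle S',M(S)\rangle .
\end{equation}
For $S\succ0$, define the potential
\[
\Phi_\delta(S)=\cI(S)+\Theta_\delta(S),\qquad
\Theta_\delta(S)=\tfrac12\big[\sigma^2\tr S-\delta L-\delta\log\det(\sigma^2S/\delta)\big].
\]
The function $\Theta_\delta$ is convex and nonnegative, and it diverges when an eigenvalue of $S$ tends to $0$ or $\infty$. Hence $\Phi_\delta$ has minimizers, and each of them satisfies
\begin{equation}\label{eq:fp}
S=\delta\big(\sigma^2\Id+M(S)\big)^{-1},\qquad \frac{\delta}{\sigma^2+\rho}\,\Id\preceq S\preceq\frac{\delta}{\sigma^2}\,\Id .
\end{equation}

\begin{theorem}\label{thm:exact}
Assume \textbf{(A1)}--\textbf{(A3)}. Then $\frac1nI(\X;\cD)\to\min\Phi_\delta$. Every limit point of $\mmse_n(u)$ lies between the smallest and largest values of $u^TM(S)u$ over the minimizers $S$ of $\Phi_\delta$. For all but countably many $\delta$ the minimizer is unique, and then $\mmse_n(u)\to u^TM(S)u$.
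\end{theorem}

\subsection{Low noise}
We now take the prior to be a discrete-continuous mixture on $\R^L$.
\begin{itemize}
\item[\textbf{(A4)}] With probability $p_k$, for $k$ in a finite set, $X=\mu_k+B_k\xi_k$. Here $\mu_k\in\R^L$, the matrix $B_k$ has $r_k\ge0$ orthonormal columns, and $\xi_k$ has a density on $\R^{r_k}$ with finite differential entropy. The case $r_k=0$ is an atom.
\end{itemize}

\begin{definition}
For a subspace $V\subseteq\R^L$, let
\[
d(V)=\sum_kp_k\dim(B_k^TV),\qquad V^K=\sum_aD_aV=\mathrm{range}(K\circ P_V),\qquad f_\delta(V)=d(V^K)-\delta\dim V .
\]
A rate $\delta$ is \emph{regular} if all minimizers of $f_\delta$ have the same dimension.
\end{definition}
The number $d(V)$ is the information dimension of $P_VX$. Under reuse, $V^K=V$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:chain}
All but at most $L$ rates are regular. At a regular rate, $f_\delta$ has a unique minimizer $V_\delta$. The subspace $V_\delta$ grows with $\delta$, and it contains every line $U$ with $d(U^K)<\delta$.
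\end{lemma}

\begin{theorem}\label{thm:low}
Assume \textbf{(A1)}--\textbf{(A4)}, let $\delta$ be regular, and write $V=V_\delta$. There are $c,C>0$, depending only on the prior, $K$ and $\delta$, such that for all $\sigma\in(0,1]$ every minimizer $S$ of $\Phi_\delta$ satisfies
\begin{equation}\label{eq:low}
c\,(\sigma^2P_V+P_{V^\perp})\preceq\sigma^2\Id+M(S)\preceq C\,(\sigma^2P_V+P_{V^\perp}).
\end{equation}
Consequently, for every unit vector $u$,
\[
c\dist(u,V)^2-\sigma^2\le\liminf_n\mmse_n(u)\le\limsup_n\mmse_n(u)\le C\big(\sigma^2+\dist(u,V)^2\big).
\]
\end{theorem}

So the error is $O(\sigma^2)$ for $u\in V_\delta$, and it stays bounded away from zero as $\sigma\to0$ for every other $u$. The thresholds for recovering the current frame and for recovering all frames are therefore
\[
\delta_K=\inf\{\delta\text{ regular}:e_1\in V_\delta\},\qquad
\delta^{\rm all}_K=\max_{V\ne\R^L}\frac{d(\R^L)-d(V^K)}{L-\dim V}.
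\]
Under reuse, putting $W=V^\perp$ gives
\begin{equation}\label{eq:all}
\delta^{\rm all}_{\rm reuse}=\max_{W\neq0}\ \frac{\sum_kp_k\dim(W\cap\mathrm{range}\,B_k)}{\dim W}.
\end{equation}

\begin{corollary}\label{cor:compare}
Let $L\ge2$.
\begin{itemize}
\item[(i)] Every nonsingular $K$ has the same thresholds as redrawing, and $\delta^{\rm all}_{\rm redraw}$ is the maximum in \eqref{eq:all} restricted to coordinate subspaces.
\item[(ii)] For every $K$, we have $\delta_K^{\rm all}\ge\delta^{\rm all}_{\rm redraw}$ and
\[
\frac{\delta_{\rm redraw}}{L-1}\le\delta_K\le L\,\delta_{\rm redraw}.
\]
Under reuse, each of the last two bounds is attained by a prior with $\delta_{\rm redraw}>0$.
\end{itemize}
\end{corollary}
\begin{proof}
If $K$ is nonsingular, the $D_a$ span the diagonal matrices, so $V^K$ is the smallest coordinate subspace containing $V$. Hence $f_\delta$ does not depend on $K$, and its minimizers are coordinate subspaces. This gives (i).

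For every $K$, coordinate subspaces satisfy $V^K=V$, which gives the first claim of (ii). Put $d_1=d(\R e_1)$. By Lemma~\ref{lem:chain}, $\delta_K\le d_1$ for every $K$. If $e_1\in V_\delta$, then $f_\delta(V_\delta)\le f_\delta(0)=0$ gives $d_1\le\delta\dim V_\delta$. Applied to redrawing, this yields $\delta_K\le d_1\le L\delta_{\rm redraw}$. Now apply it to $K$. Either $V_\delta=\R^L$, and then $\delta_{\rm redraw}\le\delta^{\rm all}_K\le\delta$, or $\dim V_\delta\le L-1$, and then $\delta_{\rm redraw}\le d_1\le(L-1)\delta$. The extremal priors are in Section~\ref{sec:extreme}.
\end{proof}

By part (i), an arbitrarily small independent Gaussian perturbation of a reused matrix moves the thresholds all the way to those of redrawing. For recovering all frames, no other choice of reused matrix improves on \eqref{eq:all}, even without noise. The proof is in Appendix~\ref{app}.

\begin{proposition}\label{prop:any}
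Assume \textbf{(A3)}--\textbf{(A4)} and $\delta<\delta^{\rm all}_{\rm reuse}$. For any deterministic matrices $\A\in\R^{m\times n}$, we have $\liminf_n\frac1n\E\|\X-\E[\X\mid\A\X]\|^2>0$.
\end{proposition}

\subsection{AMP-SI for a reused matrix}
In this subsection $K=\one\one^T$, and the common matrix $\A$ is spatially coupled. Fix integers $\omega,\Lambda$ and put $\beta=\delta\Lambda/(\Lambda+\omega-1)$. There are $\Lambda$ column blocks of size $n/\Lambda$ and $\Lambda+\omega-1$ row blocks of size $\lfloor\beta n/\Lambda\rfloor$, so the rate is $\delta$. Let $\Omega_{rc}=1/\omega$ if $0\le r-c<\omega$, and $\Omega_{rc}=0$ otherwise. The entries of $\A$ are independent, with law $\mathcal N(0,\Lambda\Omega_{rc}/n)$ in block $(r,c)$.

Given Lipschitz denoisers $\eta_c^t:\R^L\to\R^L$, the SE starts from $\Psi^0_c=\Cov(X)$ and reads
\begin{equation}\label{eq:se}
E_r^t=\sum_c\Omega_{rc}\Psi_c^t,\qquad Q_r^t=\beta(\sigma^2\Id+E_r^t)^{-1},\qquad S_c^t=\sum_r\Omega_{rc}Q_r^t .
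\end{equation}
With $U=X+(S_c^t)^{-1/2}Z$, it continues with
\[
\Psi_c^{t+1}=\E\big[(X-\eta_c^t(U))(X-\eta_c^t(U))^T\big],\qquad J_c^{t+1}=\E[\nabla\eta_c^t(U)]\,(S_c^t)^{-1}.
\]
Let $y_j\in\R^L$ collect the $j$th measurements of all frames, and let $r(j)$ and $c(i)$ denote block indices. Starting from $x_i^0=\E X$, and omitting the last term of \eqref{eq:amp1} at $t=0$, the algorithm is
\begin{align}
z_j^t&=y_j-\sum_iA_{ji}x_i^t+\frac1\beta\Big(\sum_c\Omega_{r(j)c}J_c^t\Big)Q^{t-1}_{r(j)}z_j^{t-1},\label{eq:amp1}\\
x_i^{t+1}&=\eta^t_{c(i)}\Big(x_i^t+\frac1\beta(S^t_{c(i)})^{-1}\sum_jA_{ji}Q^t_{r(j)}z_j^t\Big).\label{eq:amp2}
\end{align}
When $\eta_c^t(U)=\E[X\mid U]$, its first component is the conditional denoiser of AMP-SI, with the pseudo-data of the other frames as SI. Reuse forces two changes. The pseudo-data noise is correlated across frames, and the residuals of the other frames enter the correction term in \eqref{eq:amp1}. Matrix-valued coupled iterations of this kind are used in multiple access \cite{LHV}. The next theorem locates their fixed point.

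\begin{theorem}\label{thm:amp}
Assume \textbf{(A2)}--\textbf{(A3)}. For every $\delta,\varepsilon>0$ there are $\omega,\Lambda,t$, Lipschitz denoisers, and a minimizer $S$ of $\Phi_\delta$, all independent of $n$, such that $\frac1n\sum_i(x_i^t-X_i)(x_i^t-X_i)^T$ converges in probability to a matrix $\preceq M(S)+\varepsilon\Id$.
\end{theorem}

Under \textbf{(A4)}, taking $\varepsilon=\sigma^2$ and using \eqref{eq:low} shows that the algorithm recovers every combination in $V_\delta$ with error $O(\sigma^2)$. For fixed $\sigma$, it uses $O(mn)$ arithmetic operations and $O(n)$ denoiser evaluations.

\section{Examples}\label{sec:ex}
\subsection{Gaussian signal and SI}
Let $\x^1$ be standard Gaussian and $\x^2=\x^1+\mathcal N(0,s^2\Id)$, as in the Gaussian example of \cite{LRB}. Take noiseless measurements with a reused matrix and $\delta<1$. Given the matrix, $\mathbf y^2-\mathbf y^1$ is independent of $\x^1$. The earlier frame is therefore useless, and the optimal error is $1-\delta$.

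The reconstruction of $\x^2$ from $\mathbf y^2$ is its projection onto the row space. Its entries have limiting squared correlation $r^2=\delta/(1+s^2)$ with those of $\x^1$. For Gaussian SI with this correlation, the SE of \cite{LRB} converges to the error $(1-\delta)(1-r^2)$, which is below the optimum. So the independence hypothesis in \cite{LRB} cannot be dropped.

\subsection{Bernoulli-Gaussian signal with births and deaths}
Let $L=2$ and $g\sim\mathcal N(0,1)$. Let $X$ equal $(g,0)$, $(0,g)$ and $(g,g)$ with probabilities $p$, $p$ and $\epsilon-p$, and let $X=0$ otherwise. Each frame alone needs rate $\epsilon$. By symmetry and uniqueness, $V_\delta$ contains $e_1$ only if it contains $e_2$. Hence \eqref{eq:all} gives
\[
\delta_{\rm redraw}=\frac{\epsilon+p}{2},\qquad \delta_{\rm reuse}=\max\Big\{\frac{\epsilon+p}2,\ \epsilon-p\Big\}.
\]
Reuse costs nothing if at least a third of the support changes. If $p<\epsilon/3$, there are two transitions: the difference of the frames is recovered above rate $2p$, and the frames themselves above rate $\epsilon-p$. Under reuse, this SI saves at most a third of the measurements, and the saving vanishes as the frames become identical.

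\subsection{The two extremes}\label{sec:extreme}
Let $g\sim\epsilon\mathcal N(0,1)+(1-\epsilon)\delta_0$. For identical frames, $X=g\one$, we have $\delta_{\rm reuse}=\epsilon$ and $\delta_{\rm redraw}=\epsilon/L$. This attains the upper bound in Corollary~\ref{cor:compare}.

For the lower bound, let the earlier frames show parts of the signal against a common dense background. Take $\epsilon\le1/L$, and let $g$, $b\sim\mathcal N(0,1)$ and $\nu$ uniform on $\{1,\dots,L-1\}$ be independent. Put
\[
X=\big(g,\ \ b+g1_{\{\nu=2\}},\ \dots,\ b+g1_{\{\nu=L-1\}},\ \ b\big).
\]
Each $g1_{\{\nu=l\}}$, for $1\le l\le L-1$, is a linear combination of the entries of $X$ with information dimension $\epsilon/(L-1)$. The coefficient vectors sum to $e_1$, so Lemma~\ref{lem:chain} gives $\delta_{\rm reuse}\le\epsilon/(L-1)$. On the other hand, a coordinate subspace containing some $e_l$ with $l\ge2$ has $d\ge1$. Under redrawing, it follows that $V_\delta=0$ for $\delta<\epsilon$. Thus $\delta_{\rm redraw}=\epsilon=(L-1)\delta_{\rm reuse}$.

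\section{Proof of Theorem~\ref{thm:exact}}\label{sec:p1}
We add artificial SI and exchange it for measurements, one row at a time. The method combines the incremental analysis of \cite{RP} with the Hamilton--Jacobi viewpoint of Mourrat \cite{Mourrat}. Step 1 evaluates the information in one row, Step 2 sums over rows, and Step 3 passes from information to error.

Extend the model to an infinite sequence of rows. For $R\succeq0$, let $\cD_j(R)$ consist of the first $j$ rows of all the matrices, the corresponding measurements, and the vectors $(K\circ R)^{1/2}X_i+Z_i$ for $i\le n$, with independent standard Gaussian $Z_i$. Put
\[
F_j(R)=\tfrac1nI(\X;\cD_j(R)),\qquad E_j(R)=K\circ\tfrac1n\textstyle\sum_i\E\Cov(X_i\mid\cD_j(R)),\qquad \Delta_j=n(F_{j+1}-F_j).
\]
Then $(F_0,E_0)=(\cI,M)$. The I-MMSE relation, including \eqref{eq:immse}, holds for each pair $(F_j,E_j)$.

Given $\X$, the rows are i.i.d., so $\Delta_j$ is nonincreasing in $j$. The error in predicting the next $L$ measurements has covariance $\sigma^2\Id+E_j$. By the Gaussian entropy bound,
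\begin{equation}\label{eq:inc}
\Delta_{j+1}(R)\le\Delta_j(R)\le H(E_j(R)),\qquad H(E):=\tfrac12\log\det(\Id+E/\sigma^2).
\end{equation}

\subsection{Step 1}
The second inequality in \eqref{eq:inc} is asymptotically tight wherever $F_j$ is touched from below by a smooth function.

\begin{lemma}\label{lem:row}
Let $j=j(n)\le m$, and let $T=T(n)$ stay in a compact set of positive definite matrices. Suppose that there are $C,h_0>0$, independent of $n$, such that
\begin{equation}\label{eq:touch}
F_j(T+hT')-F_j(T)\ge\tfrac h2\langle T',E_j(T)\rangle-Ch^2
\end{equation}
for $0<h<h_0$ and all symmetric $T'$ with $-\Id\preceq T'\preceq\Id$. Then $\Delta_j(T)-H(E_j(T))\to0$.
\end{lemma}
\begin{proof}
In this proof, $\cD=\cD_j(T)$. Let $\X'$ be a conditionally independent copy of $\X$ given $\cD$, and put
\[
\widehat\X=\E[\X\mid\cD],\quad \N=\X-\widehat\X,\quad \N'=\X'-\widehat\X,\quad \widehat E=\tfrac1n\textstyle\sum_i\Cov(X_i\mid\cD).
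\]
We first control the fluctuations given $\cD$. Let $\mathbf C$ be the $nL\times nL$ posterior covariance of $\X$. The Gaussian entropy bound gives $n[F_j(T+h\Id)-F_j(T)]\le\frac12\E\log\det(\Id+h\mathbf C)$. With \eqref{eq:touch}, this yields
\[
\E[h\tr\mathbf C-\log\det(\Id+h\mathbf C)]\le2Cnh^2 .
\]
Dividing by $h^2$ and applying Fatou's lemma as $h\to0$ gives $\E\|\mathbf C\|^2=O(n)$. Therefore
\[
\E\|\N^T\N'\|^2\le L\,\E\|\mathbf C\|^2=O(n),\qquad
\E\|\widehat\X^T\N\|\le\sqrt L\,\E\big[\|\widehat\X\|\,\|\mathbf C\|^{1/2}\big]=O(n^{3/4}).
\]
Also $\N^T\N-n\widehat E=\X^T\X-\E[\X^T\X\mid\cD]-\widehat\X^T\N-\N^T\widehat\X$, and $\X^T\X/n$ converges in $L^1$ to a constant. Hence
\begin{equation}\label{eq:thermal}
\N^T\N'/n\to0,\qquad \N^T\N/n-\widehat E\to0\qquad\text{in }L^1 .
\end{equation}

Next we show that $K\circ\widehat E$ concentrates. Let $\mathcal A$ be the linear map defined by the first $j$ rows, let $\mathbf W$ be their noise, and let $P$ be the law of $X$. When the SI is $BX_i+Z_i$, the information density of the signal and the data is
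\[
\imath(B)=-\log\int e^{-\mathcal H_B(\x)}P^{\otimes n}(d\x),
\]
where
\[
2\mathcal H_B(\x)=\sum_i\big(\|B(X_i-x_i)+Z_i\|^2-\|Z_i\|^2\big)+\|\sigma^{-1}\mathcal A(\X-\x)+\mathbf W\|^2-\|\mathbf W\|^2 .
\]
Appendix~\ref{app} shows that $\mathrm{Var}\,\imath(B)=O(n)$, uniformly over bounded $B$ and $j\le m$.

Take $B=(K\circ T)^{1/2}$ and $\Gamma=\frac12B^{-1}(K\circ T')$. Then $(B+h\Gamma)^T(B+h\Gamma)\succeq K\circ(T+hT')$, so $\E\,\imath(B+h\Gamma)\ge nF_j(T+hT')$. Let $\E'$ denote expectation over $\X'$ only, and put
\[
q_1=\E'\sum_i\big(\Gamma(X_i-X_i')\big)^T\big(B(X_i-X_i')+Z_i\big),\qquad q_2=\tfrac12\E'\sum_i\|\Gamma(X_i-X_i')\|^2 .
\]
We have $\E q_2=O(n)$. Since $BX_i+Z_i$ is part of $\cD$, we also have $\E[q_1\mid\cD]=\frac n2\langle T',K\circ\widehat E\rangle$. Jensen's inequality under the posterior gives
\[
hq_1+h^2q_2-\imath(B+h\Gamma)+\imath(B)\ge0 .
\]
By \eqref{eq:touch}, the left side has mean $O(nh^2)$, and hence $L^1$ norm $O(nh^2)$. It follows that $\E|q_1-\E q_1|=O(nh+\sqrt n/h)$. Take $h=n^{-1/4}$, condition on $\cD$, and let $T'$ range over a basis. This gives
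\begin{equation}\label{eq:disorder}
K\circ\widehat E-E_j(T)\to0\qquad\text{in }L^1 .
\end{equation}

Finally, pass to a subsequence along which $E_j(T)\to E$. Let $a^l$ be row $j+1$ of $\A^l$, and define $U,U'\in\R^L$ by $U_l=a^l\N e_l$ and $U'_l=a^l\N'e_l$. Given $(\N,\N')$, the pair $(U,U')$ is centered Gaussian. By \eqref{eq:thermal} and \eqref{eq:disorder}, its covariance tends in probability to $\mathrm{diag}(E,E)$.

Given $(\cD,a^1,\dots,a^L)$, the vectors $U$ and $U'$ are i.i.d.\ with some law $\pi_n$. The first two moments of $\int\varphi\,d\pi_n$, for bounded continuous $\varphi$, show that $\pi_n\to\mathcal N(0,E)$ weakly in probability. Now $\Delta_j(T)$ is the expected information in the channel $U\mapsto U+\sigma Z$ with input law $\pi_n$. Mutual information is weakly lower semicontinuous, so Fatou's lemma gives $\liminf\Delta_j(T)\ge H(E)$. The reverse bound is \eqref{eq:inc}.
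\end{proof}

\subsection{Step 2}
We show that, for every $R\succeq0$,
\begin{equation}\label{eq:MI}
F_m(R)\to\phi(\delta,R):=\min_{S\succ0}\big[\cI(R+S)+\Theta_\delta(S)\big].
\end{equation}
Fix $\tau>0$. For $0\le j\le m$, put $\tau_j=\tau+(m-j)/n$ and
\[
g_j=\min_{S\succ0}\big[F_j(R+S)+\Theta_{\tau_j}(S)\big].
\]
Let $S_j$ be a minimizer and $T_j=R+S_j$. Stationarity gives $S_j=\tau_j(\sigma^2\Id+E_j(T_j))^{-1}$, so all the $S_j$ lie in one compact set of positive definite matrices. Minimality and a Taylor expansion of $\Theta_{\tau_j}$ give \eqref{eq:touch} at $T_j$, uniformly in $j$ and $n$. Lemma~\ref{lem:row}, applied to the worst index for each $n$, shows that $\chi_j:=\Delta_j(T_j)-H(E_j(T_j))$ tends to zero uniformly in $j$.

The derivative of $\Theta_t(S_j)$ with respect to $t$ at $t=\tau_j$ is $-\frac12\log\det(\sigma^2S_j/\tau_j)=H(E_j(T_j))$, and the second derivative is $L/(2t)$. Use $S_j$ as a candidate in $g_{j+1}$ and $S_{j+1}$ as a candidate in $g_j$. Together with $\Delta_j\ge\Delta_{j+1}$, this gives
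\[
\chi_{j+1}-O(1/n)\le n(g_{j+1}-g_j)\le\chi_j+O(1/n).
\]
Thus $g_m-g_0\to0$. We have $g_0=\phi(\tau+m/n,R)$. The candidate $S=\tau\sigma^{-2}\Id$ gives $F_m(R)\le g_m\le F_m(R)+\tau\rho/(2\sigma^2)$. Since minimizers stay in compact sets, $\phi$ is continuous. Letting $n\to\infty$ and then $\tau\to0$ proves \eqref{eq:MI}.

\subsection{Step 3}
Put $R=\varepsilon uu^T$, and let $S_\varepsilon$ attain $\phi(\delta,R)$. By \eqref{eq:immse} and \eqref{eq:MI},
\[
\liminf_n\mmse_n(u)\ge\frac2\varepsilon\big[\phi(\delta,R)-\phi(\delta,0)\big]\ge u^TM(R+S_\varepsilon)u .
\]
As $\varepsilon\to0$, the $S_\varepsilon$ accumulate only at minimizers of $\Phi_\delta$. This proves the lower bound in the theorem.

For the upper bound, we claim that
\begin{equation}\label{eq:upper}
\limsup_n\mmse_n(u)\le u^TM(S)u\qquad\text{whenever $0<\beta<\delta$ and $S$ minimizes $\Phi_\beta$.}
\end{equation}
Let $j=\lfloor\beta n\rfloor$. Again by \eqref{eq:immse} and \eqref{eq:MI},
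\begin{equation}\label{eq:withSI}
\limsup_nu^TE_j(R)u\le\frac2\varepsilon\big[\phi(\beta,R)-\phi(\beta,0)\big]\le u^TM(S)u .
\end{equation}
We remove the artificial SI, which we call $\mathbf s$, by validating on the last $m-j$ rows. The argument follows the information-theoretic generalization bound of \cite{XR}.

Draw $\mathbf s'$ from the conditional law of $\mathbf s$ given $\cD_m(0)$, using fresh randomness. Let $\widetilde\X$ be the estimator $\E[\X\mid\cD_j(R)]$ evaluated with $\mathbf s'$ in place of $\mathbf s$. Put
\[
\psi=\sigma^2+\tfrac1nu^T\Big(K\circ\big[(\X-\widetilde\X)^T(\X-\widetilde\X)\big]\Big)u,\qquad
G=\sum_{j<k\le m}\Big(\sum_lu_l\big[\mathbf y^l-\A^l\widetilde\X e_l\big]_k\Big)^2 .
\]
Since $\widetilde\X$ is a randomized function of $\cD_m(0)$, we have $\E\psi\ge\sigma^2+\mmse_n(u)$. Since $(\cD_m(0),\mathbf s')$ has the law of $(\cD_m(0),\mathbf s)$, we have $\E G=(m-j)(\sigma^2+u^TE_j(R)u)$.

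Given $(\X,\cD_j(0))$, the mutual information between $\mathbf s'$ and the last $m-j$ rows and measurements is at most
\[
I(\mathbf s';\X,\cD_m(0))=I(\mathbf s;\cD_m(0))\le I(\mathbf s;\X)\le n\varepsilon\rho/2 .
\]
If they were conditionally independent, then given $(\X,\cD_j(0),\mathbf s')$ the variable $G$ would be $\psi$ times a $\chi^2_{m-j}$ variable. In that case $e^{-\lambda G/2}(1+\lambda\psi)^{(m-j)/2}$ would have mean one for every $\lambda>0$. The Donsker--Varadhan inequality therefore gives
\[
\frac1\lambda\E\log(1+\lambda\psi)\le\sigma^2+u^TE_j(R)u+\frac{n\varepsilon\rho}{\lambda(m-j)} .
\]
The variables $\psi$ are uniformly integrable over $n$ and $\varepsilon$. Indeed, $\|\X\|^2/n$ is uniformly integrable, and $\widetilde\X$ has the law of a conditional expectation of $\X$. Let $n\to\infty$, then $\varepsilon\to0$, then $\lambda\to0$. With \eqref{eq:withSI}, this proves \eqref{eq:upper}. Letting $\beta\uparrow\delta$ gives the upper bound in the theorem.

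It remains to prove uniqueness. The function $\phi(\delta):=\phi(\delta,0)=\min_Q[\cI(\delta Q)+\delta\Theta_1(Q)]$ is concave, so it is differentiable outside a countable set. Let $\delta$ be a point of differentiability. Every minimizer $S$ of $\Phi_\delta$ then satisfies $H(M(S))=\partial_\delta\Theta_\delta(S)=\phi'(\delta)$.

For $\delta'>\delta$, choose a limit point $E'$ of $E_{\lfloor\delta'n\rfloor}(0)$. By \eqref{eq:upper}, $E'\preceq M(S)$ for all these $S$. By \eqref{eq:inc}, $H(E')$ is at least the right derivative of $\phi$ at $\delta'$. Let $E^*$ be a limit point of $E'$ as $\delta'\downarrow\delta$. Then $E^*\preceq M(S)$ and $H(E^*)\ge H(M(S))$, so $M(S)=E^*$. By \eqref{eq:fp}, this determines $S$.\qed

\section{Proof of Theorem~\ref{thm:low}}\label{sec:p2}
Step 1 replaces the potential by a sum of log-determinants, up to a bounded error. Step 2 bounds that sum from below. Step 3 shows that near-minimizers are comparable to
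\[
S^\circ=\sigma^{-2}P_V+P_{V^\perp}.
\]
All constants in this section are independent of $\sigma\in(0,1]$. Write $f=f_\delta$, $f^*=f(V)$ and $q=\dim V$. Call a matrix \emph{admissible} if it lies between $b^{-1}\Id$ and $b\sigma^{-2}\Id$. By \eqref{eq:fp}, we can fix the constant $b$ so that, for every minimizer $S$, the matrices $S$, $S^\circ$ and
\[
S^+=S+S^\circ,\qquad S^-=\big(S^{-1}+(S^\circ)^{-1}\big)^{-1}
\]
are all admissible.

\subsection{Step 1}
Put $\cT_k(T)=B_k^T(K\circ T)B_k$. This map is linear, preserves $\preceq$, and sends $\Id$ to $\Id$. With empty determinants equal to one, define
\[
\cJ(T)=\sum_kp_k\log\det\cT_k(T)-\delta\log\det T .
\]
Conditioning on the mixture label changes $\cI(T)$ by at most the entropy of the label. Given label $k$, the observation is equivalent to $\xi_k+\cT_k(T)^{-1/2}Z$. The information it carries lies between
\[
h(\xi_k)+\tfrac12\log\det\big(\cT_k(T)/(2\pi e)\big)\qquad\text{and}\qquad\tfrac12\log\det\big(\Id+\Cov(\xi_k)\cT_k(T)\big),
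\]
where $h$ is differential entropy. For admissible $T$ we have $\cT_k(T)\succeq b^{-1}\Id$, so this information equals $\frac12\log\det\cT_k(T)+O(1)$. Also $\sigma^2\tr T\le bL$. Hence
\[
2\Phi_\delta(T)=\cJ(T)+\delta L\log\sigma^{-2}+O(1).
\]
Moreover, $\cT_k(S^\circ)=\Id+(\sigma^{-2}-1)\cT_k(P_V)$, where $\cT_k(P_V)\preceq\Id$ has rank $\dim(B_k^TV^K)$. For every minimizer $S$ we conclude that
\begin{equation}\label{eq:near}
\cJ(S)\le\cJ(S^\circ)+C,\qquad\cJ(S^\circ)\le f^*\log\sigma^{-2}.
\end{equation}

\subsection{Step 2}
We show that there is $\gamma>0$ such that every admissible $T$ satisfies
\begin{equation}\label{eq:coercive}
\cJ(T)\ge f^*\log\sigma^{-2}+\gamma\,\big|\log\det T-q\log\sigma^{-2}\big|-C .
\end{equation}
The eigenvectors of $T$ may move with $\sigma$, and $f$ is discontinuous. We handle this by the compactness argument that Bennett \emph{et al}.\ \cite{BCCT} use for the finiteness of Brascamp--Lieb constants.

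Fix an ordered orthonormal basis $(\bar o_1,\dots,\bar o_L)$, and let $V_i$ be the span of its first $i$ vectors. For each $k$, select greedily, in order of increasing $i$, a set $\mathcal B_k$ of pairs $(i,a)$ such that the vectors $B_k^TD_a\bar o_i$ form a basis of $\R^{r_k}$. The number of selected pairs with first index $i$ is $\dim(B_k^TV_i^K)-\dim(B_k^TV_{i-1}^K)$. For all orthonormal bases $(o_i)$ in a neighborhood of $(\bar o_i)$, the determinant of the vectors $B_k^TD_ao_i$, $(i,a)\in\mathcal B_k$, is bounded away from zero.

Suppose $T=\sum_is_io_io_i^T$, with $s_1\ge\dots\ge s_L$ and $(o_i)$ in this neighborhood. Then
\[
\cT_k(T)=\sum_{i,a}s_i(B_k^TD_ao_i)(B_k^TD_ao_i)^T .
\]
Keeping one term of the Cauchy--Binet formula gives $\det\cT_k(T)\ge c\prod_{(i,a)\in\mathcal B_k}s_i$. Therefore
\begin{equation}\label{eq:flag}
\cJ(T)\ge\sum_{i=1}^L\big(f(V_i)-f(V_{i-1})\big)\log s_i-C .
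\end{equation}
Finitely many such neighborhoods cover the orthogonal group. So \eqref{eq:flag} holds for every $T\succ0$, with a single constant $C$ and some subspaces $V_i$ of dimension $i$.

For admissible $T$, put $s_0=b\sigma^{-2}$, $s_{L+1}=b^{-1}$, and $\theta_i=\log(s_i/s_{i+1})\ge0$ for $0\le i\le L$. Summation by parts turns \eqref{eq:flag} into $\cJ(T)\ge\sum_{i=0}^Lf(V_i)\theta_i-C$. In addition,
\[
\sum_i\theta_i=\log\sigma^{-2}+O(1),\qquad\sum_ii\,\theta_i=\log\det T+O(1).
\]
Since $f$ takes finitely many values and $\delta$ is regular, $f(V_i)\ge f^*+\gamma|i-q|$ for some $\gamma>0$. Substituting this bound and using the triangle inequality proves \eqref{eq:coercive}.

\subsection{Step 3}
Let $S$ be a minimizer. We have $\det S^+\det S^-=\det S\det S^\circ$. Since $S^-\preceq S$ and $S^-\preceq S^\circ$,
\[
\cT_k(S^-)^{-1}\succeq\tfrac12\big(\cT_k(S)^{-1}+\cT_k(S^\circ)^{-1}\big),
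\]
and so $\det\cT_k(S^+)\det\cT_k(S^-)\le2^L\det\cT_k(S)\det\cT_k(S^\circ)$. With \eqref{eq:near}, this gives
\[
\cJ(S^+)+\cJ(S^-)\le\cJ(S)+\cJ(S^\circ)+C\le2f^*\log\sigma^{-2}+C .
\]
Applying \eqref{eq:coercive} to $S^+$ and $S^-$ now shows that $\det S^+/\det S^-\le C$. This ratio equals $\prod_i(1+\lambda_i)^2/\lambda_i$, where the $\lambda_i$ are the eigenvalues of $(S^\circ)^{-1}S$. Each factor exceeds one, so each $\lambda_i$ is bounded away from $0$ and $\infty$. Thus $cS^\circ\preceq S\preceq CS^\circ$.

By \eqref{eq:fp}, $\sigma^2\Id+M(S)=\delta S^{-1}$, which proves \eqref{eq:low}. The bounds on $\mmse_n(u)$ follow from Theorem~\ref{thm:exact}.\qed

\section{Proof of Theorem~\ref{thm:amp}}\label{sec:p3}
Step 1 checks that the algorithm follows its SE. Step 2 adapts the shift argument for scalar coupled recursions \cite{DJM,YJNP} to the positive semidefinite order.

\subsection{Step 1}
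We use the following form of SE for matrix-valued AMP \cite{JM,GB}. Let $\mathbf G\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and divide its rows and columns into finitely many classes with limiting proportions. Consider iterates with a fixed number of columns,
\[
\mathbf P^t=\mathbf G\,\mathsf f_t(\mathbf U^t)-\mathsf g_{t-1}(\mathbf P^{t-1})\mathsf B_t^T,\qquad
\mathbf U^{t+1}=\mathbf G^T\mathsf g_t(\mathbf P^t)-\mathsf f_t(\mathbf U^t)\mathsf C_t^T .
\]
The maps $\mathsf f_t,\mathsf g_t$ act row by row, through class-dependent Lipschitz functions of the row and of an i.i.d.\ square-integrable parameter independent of $\mathbf G$. The map $\mathsf f_0$ depends only on the parameters, and $\mathsf g_{-1}=0$. The matrices $\mathsf B_t,\mathsf C_t$ are $1/n$ times the sums of the expected row Jacobians of $\mathsf f_t,\mathsf g_t$. Then, within each class, averages of pseudo-Lipschitz functions of order two converge in probability to their values in a Gaussian model. In that model, which also defines the expectations, the rows of $\mathbf P^t$ and $\mathbf U^{t+1}$ are centered Gaussian and independent of the parameters, with covariances $\lim\frac1n\E\,\mathsf f_t^T\mathsf f_t$ and $\lim\frac1n\E\,\mathsf g_t^T\mathsf g_t$.

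Write $A_{ji}=(\Lambda\Omega_{r(j)c(i)})^{1/2}G_{ji}$. Give each row of $\mathbf P^t$ one $\R^L$-valued component for each $r$, and each row of $\mathbf U^t$ one for each $c$. Define
\begin{align*}
[\mathsf f_t]_{i,r}&=(\Lambda\Omega_{rc(i)})^{1/2}(X_i-x_i^t),& x_i^{t+1}&=\eta^t_{c(i)}\big(X_i+(S^t_{c(i)})^{-1}U^{t+1}_{i,c(i)}\big),\\
[\mathsf g_t]_{j,c}&=(\Lambda\Omega_{r(j)c})^{1/2}\beta^{-1}Q^t_{r(j)}z_j^t,& z_j^t&=P^t_{j,r(j)}+\sigma w_j .
\end{align*}
The limiting Jacobian blocks are $[\mathsf B_t]_{rc}=-(\Omega_{rc}/\Lambda)^{1/2}J_c^t$ and $[\mathsf C_t]_{cr}=(\Omega_{rc}/\Lambda)^{1/2}Q_r^t$. Substituting them gives \eqref{eq:amp1}--\eqref{eq:amp2}. By induction on $t$, component $r$ of $\mathbf P^t$ has covariance $E_r^t$, and component $c$ of $\mathbf U^{t+1}$ has covariance
\[
\beta^{-1}\sum_r\Omega_{rc}Q_r^t(\sigma^2\Id+E_r^t)Q_r^t=S_c^t .
\]
Hence the error matrix of the algorithm converges to $\Lambda^{-1}\sum_c\Psi_c^t$.

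Lipschitz functions are dense in $L^2$, so each $\eta_c^t$ can be chosen as close to $\E[X\mid U]$ as we wish. Since $M$ is continuous and only finitely many iterations are used, it suffices to study \eqref{eq:se} with $\Psi_c^{t+1}=M(S_c^t)$.

\subsection{Step 2}
Let $S^*$ minimize $\Phi_\beta$. Run the same recursion with $r,c\in\mathbb Z$, holding $\Psi_c=M(S^*)$ for $c\le0$ and starting from $\Cov(X)$ for $c\ge1$. The update preserves $\preceq$, commutes with translations, and fixes the constant profile $M(S^*)$. By induction, the new profile dominates the original one, is nondecreasing in $c$, and is nonincreasing in $t$.

Denote its limit as $t\to\infty$ by $\Psi_c$, and define $E_r,Q_r,S_c$ from it by \eqref{eq:se} for all integers $r,c$. The sequences $Q_r$ and $S_c$ equal $S^*$ far to the left and decrease to a common limit $S_\infty$. For $c\ge1$ we have $\Psi_c=M(S_c)\preceq M(S_\infty)$. For $c\le0$ we have $\Psi_c\preceq M(S_c)$.

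By \eqref{eq:immse} and an exchange of nonnegative sums,
\[
2\big[\cI(S^*)-\cI(S_\infty)\big]\ge\sum_c\langle\Psi_c,S_c-S_{c+1}\rangle=\sum_r\langle E_r,Q_r-Q_{r+1}\rangle .
\]
Since $\Theta_\beta$ is convex and $2\nabla\Theta_\beta(Q_r)=-E_r$,
\[
2\big[\Theta_\beta(S_\infty)-\Theta_\beta(S^*)\big]\le\sum_r\langle E_{r+1},Q_r-Q_{r+1}\rangle .
\]
Now $E_{r+1}-E_r=(\Psi_{r+1}-\Psi_{r+1-\omega})/\omega\preceq(\rho/\omega)\Id$. Subtracting the two bounds gives
\[
\Phi_\beta(S_\infty)-\min\Phi_\beta\le\frac{\rho\tr S^*}{2\omega}\le\frac{\rho L\beta}{2\omega\sigma^2}.
\]
Take $\Lambda=\omega^2$ and let $\omega\to\infty$, so that $\beta\to\delta$. The matrices $S_\infty$ stay in a compact set of positive definite matrices and accumulate only at minimizers of $\Phi_\delta$. For large $\omega$, therefore, $M(S_\infty)\preceq M(S)+\frac\varepsilon3\Id$ for some minimizer $S$. Fix such an $\omega$, then take $t$ large, and finally choose the denoisers accurately enough.\qed

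\section{Conclusion}
When SI is acquired through the same Gaussian matrix as the signal, recovery at low noise proceeds along a chain of subspaces of linear combinations of the frames. With independent matrices the chain consists of coordinate subspaces, and this difference accounts for both the cost and the benefit of reuse. The efficient algorithm requires spatial coupling, and we do not claim that AMP reaches these thresholds with an i.i.d.\ matrix. The converse for all frames holds for every reused matrix, while the converse for a single frame is proved only for Gaussian matrices. The best structured matrix for recovering a single frame remains to be determined.

\appendix
\section{Auxiliary Technical Results}\label{app}
\subsection{Proof of Lemma~\ref{lem:chain}}
The map $V\mapsto B_k^TV^K$ preserves sums and inclusions. Hence
\[
f_\delta(U+V)+f_\delta(U\cap V)\le f_\delta(U)+f_\delta(V).
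\]
Let $U$ minimize $f_\delta$ and let $V$ minimize $f_{\delta'}$, where $\delta\le\delta'$. Since $f_\delta(U\cap V)\ge f_\delta(U)$, we get $f_\delta(U+V)\le f_\delta(V)$. Equivalently,
\[
f_{\delta'}(U+V)\le f_{\delta'}(V)-(\delta'-\delta)\big(\dim(U+V)-\dim V\big).
\]
If $\delta<\delta'$, this forces $U\subseteq V$. So minimizers grow with the rate, and at most $L$ rates have minimizers of different dimensions. If $\delta=\delta'$ is regular, then $U+V$ is also a minimizer and has the same dimension, so $U=V$. Finally, let $U$ be a line with $f_\delta(U)<0$. If $U\not\subseteq V_\delta$, then $f_\delta(V_\delta+U)\le f_\delta(V_\delta)+f_\delta(U)<f_\delta(V_\delta)$, which is impossible.\qed

\subsection{Variance of the information density}
Let $\cD$ denote the data used to define $\imath=\imath(B)$. We apply the Efron--Stein inequality to $n+1$ independent blocks: the noise $\mathbf W$, and for each $i$ the block consisting of $X_i$, $Z_i$ and the $i$th columns of the matrices. Since $\nabla_{\mathbf W}\imath=\E[\mathbf W\mid\cD]-\mathbf W$, the Gaussian Poincar\'e inequality bounds the contribution of $\mathbf W$ by $mL$.

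Define $\imath_i$ like $\imath$, but with $x_i$ fixed at $X_i$. It does not depend on block $i$, and $\zeta=\imath-\imath_i$ is the information density of the pair $(X_i,\cD)$. It suffices to show that $\E\zeta^2=O(1)$.

The lower tail is controlled by $\E e^{-\zeta}\le1$. For the upper tail, put $\theta=1/(L+1)$. By data processing for R\'enyi divergence, $\E e^{\theta\zeta}$ can only increase if the other rows of $\X$ are added to the data. The data then reduce to $Y=T^{1/2}X_i+Z$, where $T$ is known, is independent of $X_i$, and has $\E\tr T=O(1)$. Given $T$, let $p$ be the density of $Y$. The likelihood ratio is at most $1/p(Y)$, and H\"older's inequality gives
\[
\E[p(Y)^{-\theta}\mid T]=\int p^{1-\theta}\le\Big(\int(1+\|y\|^2)p(y)\,dy\Big)^{1-\theta}\Big(\int(1+\|y\|^2)^{-L}dy\Big)^{\theta}.
\]
The right side has expectation $O(1)$. Hence $\mathrm{Var}\,\imath=O(n)$.\qed

\subsection{Proof of Proposition~\ref{prop:any}}
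Reveal the mixture labels $k_1,\dots,k_n$ to the decoder. Given the labels, $\X$ is an affine isometric image of a vector $\xi$ that consists of independent copies of the $\xi_{k_i}$. Observing $\A\X$ is equivalent to observing $P_{\mathcal Z^\perp}\xi$, where $\mathcal Z$ is the kernel of the induced linear map.

Let $W$ attain the maximum in \eqref{eq:all}. Multiplication by $\A$ sends matrices with rows in $W$ into a space of dimension $m\dim W$. Hence, with probability tending to one over the labels,
\[
\dim\mathcal Z\ge\sum_i\dim(W\cap\mathrm{range}\,B_{k_i})-m\dim W\ge cn .
\]
We have $h(\xi)\ge-Cn$. The covariance of $\xi$ has bounded operator norm, so $h(P_{\mathcal Z^\perp}\xi)\le Cn$. Thus $h(P_{\mathcal Z}\xi\mid P_{\mathcal Z^\perp}\xi)\ge-2Cn$. By the Gaussian entropy bound, every estimator has expected squared error at least
\[
\frac{\dim\mathcal Z}{2\pi e}\exp\Big(-\frac{4Cn}{\dim\mathcal Z}\Big),
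\]
which is at least a constant times $n$ on this event.\qed

\end{document}
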